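\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\oracle}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inprod}[2]{\left\langle#1,#2\right\rangle}

\title{Composite Logconcave Sampling: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of sampling from a density proportional to $\exp(-f-g)$ on $\R^d$, where $f$ has condition number $\kappa$ and $g$ is a convex function accessed through a restricted Gaussian oracle. Shen, Tian and Lee showed that $O(\kappa^2 d\log^2\frac{\kappa d}{\eps})$ iterations, each with a constant expected number of oracle queries, suffice for total variation error $\eps$. We prove this in about two pages, using a simpler sampler and obtaining the stronger bound $O(\kappa d\log(2\kappa)\log\frac{2\kappa d}{\eps})$. The sampler is a Gibbs chain whose transitions are implemented exactly by one rejection loop. The analysis needs no conductance bound, high-probability region or accounting of errors. The only result it imports is the Pr\'ekopa--Leindler inequality.
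\end{abstract}

\section{Introduction}

Our goal is to draw an approximate sample from the density
\begin{equation}\label{eq:target}
\pi(x)\propto\exp\left(-f(x)-g(x)\right),\qquad x\in\R^d,
\end{equation}
where $f$ is $L$-smooth and $\mu$-strongly convex, with condition number $\kappa=L/\mu$, and $g$ is convex. The function $g$ may be non-smooth and may take the value $+\infty$, so \eqref{eq:target} covers both constrained and regularized targets. We use the access model of Shen, Tian and Lee \cite{STL20}. The minimizer $x^*$ of $f+g$ is given, we may evaluate $f$ and $\nabla f$, and we reach $g$ only through a sampling counterpart of its proximal map.

\begin{definition}[Restricted Gaussian oracle]
Given $\lambda>0$ and $v\in\R^d$, the oracle $\oracle(\lambda,v)$ outputs a fresh sample with density proportional to $\exp(-g(x)-\frac1{2\lambda}\norm{x-v}^2)$.
\end{definition}

The main result of \cite{STL20} is that in this model, total variation error $\eps$ can be reached in $O(\kappa^2d\log^2\frac{\kappa d}{\eps})$ iterations, each making $O(1)$ queries in expectation. Both its proof and the later proofs of stronger bounds \cite{LST21,LC26} are long. Much of the work in them goes into comparing the process that is run with the process one would like to run.

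\subsection{Our contribution}

We give a sampler for which these two processes coincide, together with a self-contained analysis.

\begin{theorem}\label{thm:main}
Let $\pi$ be as in \eqref{eq:target} and let $\eps\in(0,1]$. Given $x^*$, Algorithm~\ref{alg:main} outputs a point whose law is within total variation distance $\eps$ of $\pi$, after
\[
O\left(\kappa d\,\log(2\kappa)\,\log\frac{2\kappa d}{\eps}\right)
\]
iterations. Each iteration evaluates $\nabla f$ once, and in expectation makes at most $\sqrt2$ calls to $\oracle$ and at most $1+\sqrt2$ evaluations of $f$. Initialization takes one gradient and one call to $\oracle$.
\end{theorem}

This gives the guarantee of \cite[Theorem 1]{STL20} under the same hypotheses and with the same oracles, and saves a factor of $\kappa$. The sampler is part of the simplification: we prove the theorem as a statement about oracle complexity, which is how its authors restate it in \cite[Theorem 2]{LST21}, and we do not analyze their routine \texttt{Composite-Sample}. Our bound is also smaller than the $O(\kappa d\log^3\frac{\kappa d}{\eps})$ of \cite[Corollary 2]{LST21}. It does not match the $\sqrt d$ dependence of \cite{LC26}.

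\subsection{Technical overview}

We run the proximal sampler of \cite{LST21} on $\pi$ itself. From $x_{k-1}$, it adds Gaussian noise of variance $\eta$ to get $y_k$, and then draws $x_k$ from the posterior given $y_k$. Three ideas drive the analysis.

\medskip\noindent\textbf{Linearizing at the previous iterate.}
If $f$ is replaced by any of its tangent planes, the posterior becomes a distribution that $\oracle$ can sample. The plane lies below $f$, so rejection corrects the replacement exactly, wherever the point of tangency is. We take that point to be $x_{k-1}$. The expected number of trials is then exactly $\E\exp(D(x_k,x_{k-1}))$, where $D$ is the Bregman divergence of $f$. In a stationary chain, $x_k-x_{k-1}$ is a difference of two Gaussian vectors, whatever $g$ is. Bounding the cost therefore comes down to a Gaussian integral.

\medskip\noindent\textbf{Paying for the start with a high moment.}
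Our chain is not stationary, and its initial density may exceed $\pi$ by a factor $\beta=\kappa^{d/2}$. However, if an expectation is bounded through a $q$-th moment, this factor enters only as $\beta^{1/q}$. We use this twice, once for the cost and once for mixing.

\medskip\noindent\textbf{Mixing from one convexity inequality.}
Moving the start of a transition from $x$ to $z$ only shifts a Gaussian, at a price of $\norm{x-z}^2/2\eta$ in the exponent. Strong convexity of $f+g$ supplies a quadratic gain that cancels this price. The Pr\'ekopa--Leindler inequality then shows that each step multiplies the order of the moment we control by $1+\mu\eta$.

\subsection{Related work}

Mou, Flammarion, Wainwright and Bartlett \cite{MFWB22} treated composite targets with an oracle that also returns normalizing constants, assuming that $g$ is Lipschitz. Both requirements were removed in \cite{STL20}. That paper runs a Gibbs chain on a surrogate density which splits $f$ from $g$, and corrects the output by approximate rejection sampling. Its analysis uses restricted conductance, log-isoperimetry, two perturbation estimates proved by differential inequalities, and a fallback sampler for distant points. The bound of \cite{LST21} is obtained by calling that algorithm inside the proximal sampler. Other composite samplers \cite{FYC23,DL26} work with different oracles and assume more regularity of $g$.

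The closest work to ours is that of Liu and Chewi \cite{LC26}, who obtain $\tilde O(\kappa\sqrt d\log^4\frac1\eps)$ queries. They also run the proximal sampler on $\pi$, propose from $\oracle$ after linearizing $f$, and carry stationary estimates over through a warm start. They linearize at $y_k$ and sample the posterior approximately, using an inner Metropolis chain. This calls for a conductance analysis of the inner chain, R\'enyi divergence bounds between proposal and posterior, tail bounds along the trajectory, and control of the accumulated error. For the outer chain they cite \cite{CCSW22}. The cost identity in Proposition~\ref{prop:exact}, which we have not seen elsewhere, lets us drop all four of these steps in exchange for a smaller step size.

Several of our ingredients are borrowed. The initialization and the use of a tangent plane for rejection sampling come from \cite{STL20}. Linearizing at the current state of an auxiliary-variable chain appears, with a Metropolis correction, in \cite{TP18}. Averaging a rejection cost against the stationary law appears in \cite{KVZ24}. Proposition~\ref{prop:hyper} is a dual form of the entropy contraction of the proximal sampler, which was proved with a better constant by heat flow in \cite{CCSW22}; see \cite{KV25} for a related hypercontractive estimate. Our proof of it combines a log-Harnack inequality in the sense of Wang \cite{Wan10} with the Pr\'ekopa--Leindler argument of Maurey \cite{Mau91} and Bobkov, Gentil and Ledoux \cite{BL00,BGL01}.

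\subsection{Roadmap}

Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:algorithm} presents the sampler, states four propositions, and derives Theorem~\ref{thm:main} from them. The propositions are proved in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelims}

\paragraph{General notation.}
We write $\norm{\cdot}$ for the Euclidean norm, $\id$ for the identity matrix, and $\log$ for the natural logarithm. All sets and functions are Borel.

\paragraph{Functions.}
We take $g$ to be closed, convex, and finite on some ball, so that \eqref{eq:target} and $\oracle$ are well defined. The Bregman divergence of $f$ is $D(z,x)=f(z)-f(x)-\inprod{\nabla f(x)}{z-x}$. By strong convexity and smoothness,
\begin{equation}\label{eq:bregman}
\frac\mu2\norm{z-x}^2\le D(z,x)\le\frac L2\norm{z-x}^2.
\end{equation}

\paragraph{Distributions.}
We use the same symbol for a distribution and its density, and write $\norm{h}_{L^q(\pi)}=(\int|h|^q\,d\pi)^{1/q}$. A density $\rho$ is \emph{$\beta$-warm} if $\rho\le\beta\pi$. The total variation distance from $\rho$ to $\pi$ is $\sup_A(\rho(A)-\pi(A))$. Since $f+g$ is $\mu$-strongly convex, for all $x,w\in\R^d$ and $t\in(0,1)$,
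\begin{equation}\label{eq:slc}
\pi\big((1-t)x+tw\big)\ge\pi(x)^{1-t}\,\pi(w)^t\exp\left(\frac{\mu t(1-t)}2\norm{x-w}^2\right).
\end{equation}

\begin{fact}[Pr\'ekopa--Leindler inequality; see \cite{Gar02}]\label{fact:pl}
Let $t\in(0,1)$ and let $h,u,v:\R^d\to[0,\infty)$ be integrable. If $h((1-t)x+tw)\ge u(x)^{1-t}v(w)^t$ for all $x,w$, then $\int h\ge(\int u)^{1-t}(\int v)^t$.
\end{fact}

\section{Algorithm}\label{sec:algorithm}

The whole sampler is given below. The parameters $p$, $\eta$ and $K$ keep these values throughout. Note that $p\ge1$.

\begin{algorithm}[ht]
\caption{$\texttt{Tangent-Sample}(f,\oracle,x^*,\eps)$}\label{alg:main}
\textbf{Input:} $f$ with its constants $L$ and $\mu$, oracle $\oracle$ for $g$, minimizer $x^*$ of $f+g$, $\eps\in(0,1]$.\\
\textbf{Output:} A point whose law is within total variation distance $\eps$ of $\pi$.
\begin{algorithmic}[1]
\State $p\gets d\log_2(2\kappa)$, \quad $\eta\gets\frac1{8Lp}$, \quad $K\gets\left\lceil9\kappa p\log(2p/\eps^2)\right\rceil$
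\State $x_0\gets\oracle\left(\frac1L,\ x^*-\frac1L\nabla f(x^*)\right)$
\For{$k=1,\dots,K$}
\State Draw $y_k\sim\Nor(x_{k-1},\eta\id)$
\Repeat
\State Draw $z\gets\oracle\left(\eta,\ y_k-\eta\nabla f(x_{k-1})\right)$ and $\tau\sim\mathrm{Unif}[0,1]$
\Until{$\tau\le\exp(-D(z,x_{k-1}))$}
\State $x_k\gets z$
\EndFor
\State \Return $x_K$
\end{algorithmic}
\end{algorithm}

\subsection{Exactness of the rejection loop}

For $y\in\R^d$, define the density $\pi_y(z)\propto\pi(z)\exp(-\frac1{2\eta}\norm{z-y}^2)$. Let $N_k$ be the number of calls to $\oracle$ in iteration $k$.

\begin{proposition}\label{prop:exact}
The rejection loop terminates almost surely. Conditionally on everything up to and including $y_k$, the point $x_k$ has law $\pi_{y_k}$. Moreover,
\[
\E N_k=\E\exp\left(D(x_k,x_{k-1})\right).
\]
\end{proposition}

Thus $x_0,y_1,x_1,y_2,\dots$ is a Markov chain. We write $\E$ for expectation over the run of the algorithm, and $\E_x$ and $\E_\pi$ for the same chain started from $x_0=x$ and from $x_0\sim\pi$. If $x_{k-1}\sim\pi$, then by Bayes' rule $\pi_{y_k}$ is the conditional law of $x_{k-1}$ given $y_k$. By induction on $k$,
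\begin{equation}\label{eq:stationary}
\text{under $\E_\pi$, the pairs $(x_{k-1},y_k)$ and $(x_k,y_k)$ have the same law, and $x_k\sim\pi$.}
\end{equation}

\subsection{Reduction to the stationary chain}

\begin{proposition}\label{prop:warm}
The law of $x_0$ is $\beta$-warm, where $\beta=\kappa^{d/2}$.
\end{proposition}

The chains under $\E$ and $\E_\pi$ differ only in the law of $x_0$. So for every nonnegative function $W$ of $(x_0,y_1,x_1,\dots)$ and every $q\ge1$, Jensen's inequality and Proposition~\ref{prop:warm} give
\begin{equation}\label{eq:transfer}
\E W\le\left(\E W^q\right)^{1/q}\le\left(\beta\,\E_\pi W^q\right)^{1/q}.
\end{equation}

\subsection{Two estimates for the stationary chain}

The first estimate will bound the cost of an iteration.

\begin{proposition}\label{prop:step}
For every $k\ge1$, $\ \E_\pi\exp\left(p\,D(x_k,x_{k-1})\right)\le2^{d/2}$.
\end{proposition}

The second will bound the number of iterations. Let $(T\phi)(x)=\E_x\phi(x_1)$ be the transition operator.

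\begin{proposition}\label{prop:hyper}
Let $c=1+\mu\eta$. For every bounded $\phi:\R^d\to\R$ and every $q\ge1$,
\[
\big\lVert e^{T\phi}\big\rVert_{L^{cq}(\pi)}\le\big\lVert e^{\phi}\big\rVert_{L^q(\pi)}.
\]
\end{proposition}

\subsection{Combining the pieces: Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Cost.}
Apply Proposition~\ref{prop:exact}, then \eqref{eq:transfer} with $q=p$, then Proposition~\ref{prop:step}:
\[
\E N_k\le\left(\beta\,2^{d/2}\right)^{1/p}=(2\kappa)^{d/(2p)}=\sqrt2.
\]
Iteration $k$ evaluates $f$ and $\nabla f$ at $x_{k-1}$, and evaluates $f$ at each of its $N_k$ proposals. Since $p\le2\kappa d$, the number of iterations is $K=O(\kappa d\log(2\kappa)\log\frac{2\kappa d}\eps)$.

\medskip\noindent\textbf{Accuracy.}
Let $\lambda=\eps/2$ and $q=c^K$. We have $\log c\ge\frac{\mu\eta}{1+\mu\eta}=\frac1{8\kappa p+1}\ge\frac1{9\kappa p}$, so $q\ge2p/\eps^2$. As $\log\beta\le p/2$, it follows that $\beta^{1/q}\le e^{\lambda^2}$.

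Fix a set $A$ and let $\phi=\lambda\mathbf 1_A$, so that $\lambda\Pr[x_K\in A]=\E\,(T^K\phi)(x_0)$. By Jensen's inequality, \eqref{eq:transfer}, and $K$ applications of Proposition~\ref{prop:hyper},
\[
e^{\lambda\Pr[x_K\in A]}\le\E\,e^{(T^K\phi)(x_0)}\le\beta^{1/q}\big\lVert e^{T^K\phi}\big\rVert_{L^q(\pi)}\le e^{\lambda^2}\big\lVert e^\phi\big\rVert_{L^1(\pi)}.
\]
Since $e^\lambda-1\le\lambda+\lambda^2$ for $\lambda\in[0,1]$, the last norm is $1+(e^\lambda-1)\pi(A)\le e^{\lambda\pi(A)+\lambda^2}$. Taking logarithms and dividing by $\lambda$ gives $\Pr[x_K\in A]\le\pi(A)+\eps$. As $A$ was arbitrary, the theorem follows. \qed

\begin{remark}
The minimizer $x^*$ is used only to produce $x_0$. If any $\beta$-warm start is supplied instead, the same proof works with $p=d+2\log_2\beta$.
\end{remark}

\appendix

\section{Deferred proofs from Section~\ref{sec:algorithm}}\label{app:proofs}

\subsection{Exactness of the rejection loop}

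\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Condition on everything up to $y_k$, and write $x=x_{k-1}$ and $y=y_k$. Expanding the square shows that, as a function of $z$, the proposal density is proportional to
\[
\exp\left(-g(z)-\inprod{\nabla f(x)}{z}-\frac1{2\eta}\norm{z-y}^2\right)\ \propto\ \pi_y(z)\,e^{D(z,x)}.
\]
It therefore equals $\pi_y(z)e^{D(z,x)}/M$, with the finite normalizing constant $M=\int e^{D(z,x)}\pi_y(z)\,dz$. Since $D\ge0$, a proposal $z$ is accepted with probability $e^{-D(z,x)}$. So for any set $A$, a trial is accepted and lands in $A$ with probability $\pi_y(A)/M$. Hence $x_k$ has law $\pi_y$, and $N_k$ is geometric with mean $M$. Finally, because $x_k$ has law $\pi_y$, the integral defining $M$ is the conditional expectation of $e^{D(x_k,x_{k-1})}$. Averaging over the past gives the identity.
\end{proof}

\subsection{Warm start}

\begin{proof}[Proof of Proposition~\ref{prop:warm}]
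Translate so that $x^*=0$, and let $G(x)=g(x)+f(0)+\inprod{\nabla f(0)}{x}$. The density of $x_0$ and the density $\pi$ are, respectively,
\[
\frac1{Z_0}\,e^{-G(x)-\frac L2\norm x^2}\qquad\text{and}\qquad\frac1Z\,e^{-G(x)-D(x,0)},
\]
where $Z_0$ and $Z$ are normalizing constants. By the upper bound in \eqref{eq:bregman}, the first is at most $Z/Z_0$ times the second.

Optimality of $0$ for $f+g$ means that $-\nabla f(0)\in\partial g(0)$, so the convex function $G$ is minimized at $0$. Thus $G(x/\sqrt\kappa)\le G(x)$ for all $x$. Using this, the lower bound in \eqref{eq:bregman}, and the substitution $x=\sqrt\kappa\,u$,
\[
Z\le\int e^{-G(x/\sqrt\kappa)-\frac\mu2\norm x^2}dx=\kappa^{d/2}\int e^{-G(u)-\frac L2\norm u^2}du=\kappa^{d/2}Z_0.\qedhere
\]
\end{proof}

\subsection{Size of a stationary step}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
By \eqref{eq:stationary}, under $\E_\pi$ each of $a=y_k-x_{k-1}$ and $b=y_k-x_k$ has law $\Nor(0,\eta\id)$. By \eqref{eq:bregman} and $pL=\frac1{8\eta}$,
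\[
p\,D(x_k,x_{k-1})\le\frac{pL}2\norm{a-b}^2\le\frac{\norm a^2+\norm b^2}{8\eta}.
\]
By Cauchy--Schwarz, the expectation in question is at most $\E_\pi\exp\big(\frac{\norm a^2}{4\eta}\big)=2^{d/2}$.
\end{proof}

\subsection{Mixing}

\begin{proof}[Proof of Proposition~\ref{prop:hyper}]
Replacing $\phi$ by $q\phi$ reduces the claim to the case $q=1$. Let $\gamma_x$ be the density of $\Nor(x,\eta\id)$. By Proposition~\ref{prop:exact}, the law of $x_1$ given $y_1$ does not depend on $x_0$. So starting the chain at $z$ instead of $x$ reweights $(y_1,x_1)$ by $\gamma_z(y_1)/\gamma_x(y_1)$. The logarithm of this ratio has mean $-\norm{x-z}^2/2\eta$ under $\E_x$. By Jensen's inequality, for all $x,z\in\R^d$,
\begin{equation}\label{eq:harnack}
(Te^\phi)(z)=\E_x\left[e^{\phi(x_1)}\,\frac{\gamma_z(y_1)}{\gamma_x(y_1)}\right]\ge\exp\left((T\phi)(x)-\frac{\norm{x-z}^2}{2\eta}\right).
\end{equation}
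Let $t=\frac{\mu\eta}{1+\mu\eta}$, so that $1-t=1/c$ and $t/\eta=\mu(1-t)$. For $z=(1-t)x+tw$,
\[
\frac{\norm{x-z}^2}{2\eta}=\frac{t^2}{2\eta}\norm{x-w}^2=\frac{\mu t(1-t)}2\norm{x-w}^2.
\]
When we multiply \eqref{eq:harnack} by \eqref{eq:slc}, the quadratic terms therefore cancel, leaving
\[
(Te^\phi)(z)\,\pi(z)\ge\left(e^{c\,(T\phi)(x)}\,\pi(x)\right)^{1-t}\pi(w)^t\qquad\text{for all }x,w\in\R^d.
\]
Fact~\ref{fact:pl} now gives $\int Te^\phi\,d\pi\ge\left(\int e^{c\,T\phi}\,d\pi\right)^{1/c}$. By \eqref{eq:stationary}, the left side equals $\int e^\phi\,d\pi$.
\end{proof}

\end{document}
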